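# On the Number of Passes for Convex Optimization with Many Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a smooth, strongly convex finite sum, the number of terms and the condition number enter the oracle complexity additively. We prove an additive bound for smooth convex constraints. With $m$ constraints and an exact penalty reformulation of condition number $\kappa$, the distance to the solution can be halved with $m\,\mathrm{polylog}(\kappa)+\mathrm{poly}(\kappa)$ evaluations of single constraints. The bound holds in every dimension and involves no gradient bound or Hoffman constant. It holds for $q$-norm penalties with any finite $q$, whereas for $q=\infty$ polynomially many passes are known to be necessary. The result concerns queries and does not bound arithmetic cost.

## 1. Introduction

We study the problem
$$F^*:=\min_{x\in\mathbb R^n}\ F(x)=\frac1\ell\sum_{j=1}^\ell f_j(x)+\psi(x)\quad\text{s.t.}\quad a_i(x)\le0,\ i=1,\dots,m. \tag{1}$$
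The functions $f_j$ and $a_i$ are convex and smooth, with constants $L_f$ and $L_a$, and $\psi$ is a known convex function. A *query* returns the value and gradient of one $f_j$ or one $a_i$. A *pass* is $\ell+m$ queries.

Li, Grigas and Atamtürk (2023) turn (1) into a finite sum by a softplus penalty of weight $\xi\ge\|\lambda^*\|_\infty$, where $\lambda^*$ is a multiplier vector, and then apply variance reduction. Without constraints, variance reduction converges linearly, and the number of passes does not grow with the condition number once there are enough terms (Johnson and Zhang, 2013; Allen-Zhu, 2017). Smoothing the penalty loses this property, and the complexity they state is $\tilde O(m^{5/4}/\sqrt{\mu\epsilon})$ for a $\mu$-strongly convex objective. It is natural to ask whether constraints with bounded multipliers can be as cheap as terms of a sum.

We show that they can when the problem is large. Let $\kappa=2+(L_f+m\xi L_a)/\mu$. Then
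$$O\big((\ell+m)\log^{22}\kappa+\kappa^{C}\big)$$
queries halve the distance to the solution, where $C$ is a universal constant. Thus polylogarithmically many passes suffice once $\ell+m\ge\kappa^C$. If the multipliers are $O(1/m)$, so that the penalty is an average over the constraints, $\kappa$ does not grow with $m$. No algorithm can use $o(m)$ queries in general (Example 1).

The difficulty is that a sampled constraint must stand in for many unsampled ones, with a weight given by its unknown multiplier. A constraint that is violated now may end up with a large multiplier or with a large slack, and the two cases need opposite treatment. We show that on *random* sets of constraints the cases can be separated in advance, and we encode the separation in a test function. We then choose sampling rates so that the observed violations look no worse to this test than a random set does.

Earlier dimension-free guarantees for (1) are polynomial in the condition number or the accuracy. Zhang and Lan (2022) linearize all constraints and use $O(\sqrt\kappa\log(1/\epsilon))$ passes. The sampling methods of Mishchenko and Richtárik (2018) and Rajoriya et al. (2025) converge sublinearly. Ball acceleration minimizes the *maximum* of $m$ smooth, Lipschitz functions with $\tilde O(m\epsilon^{-1/3}+\epsilon^{-2})$ queries (Carmon et al., 2024), and $\Omega(m\epsilon^{-1/3})$ are necessary (Carmon et al., 2021). Adaptive sampling of constraints goes back to Clarkson (1995), whose bounds depend on the dimension, and is also used by Wei et al. (2020) and Müller et al. (2026).

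We borrow three tools. The first is a Bayesian analysis followed by the minimax theorem (Yao, 1977; Bubeck et al., 2015). The second is a potential built from a Poissonized random future (Rakhlin et al., 2012; Haghtalab et al., 2022). The third is reverse hypercontractivity (Mossel et al., 2013). Because of the first, our algorithm is not computationally efficient.

Section 2 gives the reformulation, states the main theorem and constructs the test function. Section 3 presents the algorithm, completes the proof and derives the consequences for (1).

## 2. Penalty Function Reformulation

**Assumption 1.** $F$ is $\mu$-strongly convex with $\mu\ge0$. Problem (1) has a solution $x^*$ with a multiplier vector $\lambda^*$. We are given $x_0$ and $R\ge\|x_0-x^*\|$.

Fix $q\in[1,\infty)$ with conjugate exponent $q'$, and suppose we know some $\xi\ge2\|\lambda^*\|_{q'}$. Define
$$F_\xi(x)=F(x)+\xi\|a(x)_+\|_q,\qquad L=L_f+m^{1/q}\xi L_a .$$
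The Lagrangian is $\mu$-strongly convex and is minimized at $x^*$. Hölder's inequality therefore gives
$$F_\xi(x)-F^*\ge\tfrac\xi2\|a(x)_+\|_q+\tfrac\mu2\|x-x^*\|^2. \tag{2}$$

After one pass, each function in (1) is a known affine function, of arbitrary slope, plus an unknown remainder that is Lipschitz on a ball. This leads to the composite problem
$$\min_{x\in X}\ \Psi\big(x,b_1(x),\dots,b_m(x)\big). \tag{3}$$

For vectors in $\mathbb R^m$ we use the normalized quantities $\langle u,v\rangle=\frac1m\sum_iu_iv_i$ and $|u|_q=(\frac1m\sum_i|u_i|^q)^{1/q}$. Gradients in $\mathbb R^m$ are taken with respect to $\langle\cdot,\cdot\rangle$. Products and scalar functions act entrywise.

**Assumption 2.** The set $X\subset\mathbb R^n$ is known, compact and convex, with diameter at most $1$. The function $\Psi:X\times\mathbb R^m\to\mathbb R$ is known, continuous and jointly convex. In its second argument it is nondecreasing and $1$-Lipschitz for $|\cdot|_q$. Each $b_i:X\to[0,1]$ is convex, and a query returns $b_i(x)$ and a subgradient of norm at most $1$.

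**Theorem 1.** *There is a universal constant $C$ with the following property. Under Assumption 2, for every $\varepsilon\in(0,\frac12]$, some randomized algorithm solves (3) to accuracy $\varepsilon$ with probability at least $2/3$, using*
$$O\big(m\,(q\log(2/\varepsilon))^{22}+\varepsilon^{-Cq}\big)$$
*queries.*

**Remark 1.** Nothing is assumed about the slope of $\Psi$ in $x$. The theorem fails for $q=\infty$, by the lower bound of Carmon et al. (2021) for $\Psi(x,z)=\max_iz_i$.

### 2.1. Reduction to a Bayesian problem

We may take $\varepsilon$ smaller than a universal constant. Put
$$\Lambda=200\log(1/\varepsilon),\qquad \zeta=\varepsilon^{C_0},\qquad N=\lceil1/\zeta\rceil,$$
where the constant $C_0\ge7$ is chosen last. We use three terms throughout.

- A quantity is *moderate* if it is at most $\varepsilon^{-C}$, with $C$ universal and independent of $C_0$.
- It is *negligible*, written $o_\zeta$, if it is at most $\sqrt\zeta$ times a moderate quantity.
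- A computation is *cheap* if it uses $\zeta^{-O(1)}$ queries.

We choose $C_0$ so that all negligible terms below are at most $\varepsilon^6$.

A *cut* for $b_i$ at $x$ is an affine function $h_i^x\le b_i$ on $X$, of slope at most $1$, with $h_i^x(x)\ge b_i(x)-\zeta$.

**Proposition 1.** *Let $m\ge\zeta^{-2}$, and let $\Psi$ be continuous and $\frac\varepsilon2$-strongly convex for the squared norm $\|x\|^2+|z|_2^2$. Let $b$ be drawn from a known, finitely supported prior, with a deterministic oracle that returns cuts. Suppose every instance has a point $x^*\in X$ and a vector $\lambda^*\in[0,1]^m$ such that, with $z^*=b(x^*)$,*
$$\Psi(x,z)+\langle\lambda^*,b(x)-z\rangle\ge\Psi(x^*,z^*)+\tfrac\varepsilon4\|x-x^*\|^2\quad\text{for all }(x,z). \tag{4}$$
*Then an algorithm with $O(m\Lambda^{22})+\zeta^{-O(1)}$ queries finds $\bar x$ with $\|\bar x-x^*\|\le\varepsilon$, with probability at least $2/3$.*

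*Proof of Theorem 1 from Proposition 1.* It suffices to reach accuracy $O(\varepsilon)$.

*Part 1: reduction to $q=1$.* Let $B=\varepsilon^{1-q}$ and
$$\Psi_B(x,z)=\min_{z'\in[0,1]^m}\big\{\Psi(x,z')+B|(z-z')_+|_1\big\}.$$
For $u\in[0,1]^m$ we have $|u|_q\le|u|_1^{1/q}\le\varepsilon+B|u|_1$. Hence $\Psi-\varepsilon\le\Psi_B\le\Psi$ on $X\times[0,1]^m$. The function $\Psi_B/B$ satisfies Assumption 2 with $q=1$, and it suffices to solve the corresponding problem to accuracy $\varepsilon^q$.

*Part 2: regularization.* Let $q=1$. Repeat each $b_i$ equally often and give $\Psi$ the averages of the copies. This ensures $m\ge\zeta^{-2}$ and adds at most $\zeta^{-2}$ functions.

Fix $x_0\in X$ and minimize $\frac12\Psi+\frac\varepsilon4(\|x-x_0\|^2+|z|_2^2)$ subject to $b(x)\le z$. The solution has $z^*=b(x^*)$, and $x^*$ is $\varepsilon$-optimal for (3). Slater's condition holds. The multiplier $\lambda^*$ is a normalized subgradient of the objective in $z$, so it lies in $[0,1]^m$. Strong convexity of the Lagrangian gives (4) for the regularized objective.

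*Part 3: minimax.* Partition $X$ into finitely many cells of diameter at most $\zeta/8$. Answer a query in a cell by querying a fixed point of that cell. Round the subgradient to a finite $\zeta/8$-net of the unit ball, and round the value down to a finite grid by between $\zeta/8$ and $\zeta/4$. The result is a cut at every point of the cell.

There are now finitely many tables of answers. Choose one representative instance for each table that occurs, and round outputs to the cells. This gives a finite game between algorithms and representatives. By Proposition 1 and the minimax theorem, a single randomized algorithm outputs a point within $2\varepsilon$ of $x^*$ with probability at least $2/3$ on every representative. Instances with the same table differ by at most $\zeta$. So on every instance, with probability at least $2/3$, the output $\bar x$ is within $2\varepsilon$ of some $O(\varepsilon)$-optimal point $x'$.

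Finally, evaluate $b(\bar x)$ and return a minimizer $\tilde x$ of $\Psi(x,b(\bar x))+\|x-\bar x\|$, using the unregularized $\Psi$. Then
$$\Psi(\tilde x,b(\tilde x))\le\Psi(x',b(\bar x))+\|x'-\bar x\|\le\Psi(x',b(x'))+4\varepsilon. \qquad\square$$

Until Section 3.2 we work in the setting of Proposition 1, and $x^*,z^*,\lambda^*$ are the random variables in (4).

### 2.2. Bounds for the reformulation

The algorithm *stores* some of its cuts, starting with the zero function. Let $\hat b_i$ be the maximum of the stored cuts for $b_i$. A *state* $\mathcal F$ is the record of all coins and answers so far. Relative to a state, let $\bar x=\mathbb E[x^*\mid\mathcal F]$, let $h_i$ be a stored cut attaining $\hat b_i(\bar x)$, and define
$$e_i=b_i-h_i,\qquad u^*=e(x^*),\qquad Q(x,u)=\Psi(x,h(x)+u)-\Psi(x^*,z^*).$$
Each $e_i$ is convex and $2$-Lipschitz, with values in $[0,2]$. The function $Q$ is known up to an additive constant and is $\frac\varepsilon6$-strongly convex on $Y=X\times[0,2]^m$. We have $Q(x^*,u^*)=0$, and (4) becomes
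$$\langle\lambda^*,u\rangle+\tfrac\varepsilon4\|x-x^*\|^2\le Q(x,u)+\langle\lambda^*,e(x)\rangle. \tag{5}$$

A *probe* is a point $x'$ computed from a later record $\mathcal G\supseteq\mathcal F$, with no cuts stored in between. Write
$$\mathbb E_i^+[\,\cdot\,]=\mathbb E[\,\cdot\mid\mathcal G,h_i^{x'},h_i^{\bar x}],\qquad\lambda_i^+=\mathbb E_i^+\lambda_i^*.$$
The *exposure* of the probe is $\mathbb E[\langle\lambda^+,u^*\rangle\mid\mathcal F]$. It is the quantity that the algorithm will decrease geometrically.

Let $U_i=\mathbb E[u_i^*\mid\mathcal G]$, $U_i^+=\mathbb E_i^+u_i^*$ and $\Delta_i=\|\mathbb E_i^+x^*-\bar x\|$. The *charge* of index $i$ is
$$d_i=\max\big\{h_i^{\bar x}(\bar x)-h_i(\bar x),\ U_i^+\mathbf 1[U_i^+>8U_i]\big\}\cdot\mathbf 1[\Delta_i\le\varepsilon^6]\ \in[0,2].$$
Two queries to $b_i$ determine both $d_i$ and $\lambda_i^+$. The quantities
$$\bar d=\mathbb E[\langle\lambda^+,d\rangle\mid\mathcal F],\qquad\bar\Delta=\mathbb E[\,|\Delta|_2^2\mid\mathcal F]$$
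can be computed from the prior without queries.

**Lemma 1.** *Let $\alpha\ge\varepsilon^4$. If $\bar d\le\alpha$ and $\bar\Delta\le\varepsilon^{18}$, then the exposure is at most $10\alpha$, and $\mathbb E[\|\bar x-x^*\|^2\mid\mathcal F]\le9\alpha/\varepsilon$.*

*Proof.* Condition on $\mathcal F$. The expected fraction of indices with $\Delta_i>\varepsilon^6$ is at most $\varepsilon^6$. The point $\tilde x=\mathbb E[x^*\mid\mathcal G]$ satisfies $\mathbb E\|\tilde x-\bar x\|^2\le\bar\Delta$. Therefore
$$\mathbb E\langle\lambda^*,e(\tilde x)\rangle\le\alpha+2\varepsilon^6,\qquad\mathbb E\langle\lambda^+,U^+\mathbf 1[U^+>8U]\rangle\le\alpha+2\varepsilon^6.$$
Jensen's inequality gives $\mathbb E\,Q(\tilde x,U)\le0$. Applying (5) at $(\tilde x,U)$,
$$\mathbb E\langle\lambda^*,U\rangle+\tfrac\varepsilon4\mathbb E\|\tilde x-x^*\|^2\le\alpha+2\varepsilon^6.$$
This gives the second claim. The exposure equals $\mathbb E\langle\lambda^+,U^+\rangle$, which is at most $8\,\mathbb E\langle\lambda^*,U\rangle+\alpha+2\varepsilon^6\le10\alpha$. $\square$

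### 2.3. A test function

We first note that the auxiliary problems used below are cheap.

**Lemma 2.** *Let $\phi_0$ be known, continuous and $\frac\varepsilon6$-strongly convex on $Y$, and let $\phi_1,\dots,\phi_m$ be convex on $X$. Suppose that for any $i$ and $x$ we can cheaply find an affine minorant of $\phi_i$ that has slope at most $2$ and is within $\zeta$ of $\phi_i$ at $x$. Then, on every instance, the minimizer of $\phi_0(x,u)+\frac1m\sum_i\phi_i(x)$ can be computed cheaply with negligible root mean square error.*

*Proof.* We use dual averaging (Xiao, 2010). Let $y_t$ minimize $t\phi_0+\sum_{s<t}l_s$, where $l_s$ is the minorant at $y_s$ of a uniformly random $\phi_i$. By strong convexity, $M_t=\min_Y(t\phi_0+\sum_{s\le t}l_s)$ satisfies
$$M_t\ge M_{t-1}+\phi_0(y_t)+l_t(y_t)-12/(\varepsilon t).$$
Sum over $t\le N^2$ and take expectations. The average of the $y_t$ has expected suboptimality $O(\zeta/\varepsilon)$, and hence mean square error $O(\zeta/\varepsilon^2)$. $\square$

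For $r\in\mathbb R_+^m$, let $\Xi_r$ have independent coordinates, the $i$th being the sum of a Poisson$(r_i)$ number of independent standard exponential variables. A scalar subscript denotes a constant vector.

**Proposition 2.** *Let $H,\eta,c\in[\varepsilon^{30},\varepsilon^{-30}]$ with $\eta\le1$, and fix a state $\mathcal F$. There is a cheap procedure, which may be run after any further queries, that generates $N$ probes and a vector $w\in\{0,1\}^m$. It also defines an instance-dependent function $\Phi$ on $\mathbb R_+^m$ with the following properties.*

*(a) For every $\theta$,*
$$\Phi(\theta)\ge\langle wu^*,1-e^{-\theta}\rangle+c\eta\Lambda^{-4}\langle(1-w)\lambda^*,\theta\rangle.$$

*(b) If $\mathcal E$ is the average exposure of the probes, then $\mathbb E[\Phi(\Xi_H)\mid\mathcal F]\le2\eta H+c\,\mathcal E+\varepsilon^5$.*

*(c) $\nabla\Phi$ is nonnegative, has moderate entries, and has a moderate Lipschitz constant in $|\cdot|_2$. On every instance it can be evaluated cheaply, with nonnegative estimates and negligible root mean square error.*

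Thus a random set carries little slack where $w_i=1$, and little multiplier mass where $w_i=0$.

*Proof.* Expectations are conditional on $\mathcal F$. Let $\pi=1-e^{-H}$ and $\bar\eta=(1+H)\eta$, so that $\pi\bar\eta\le2\eta H$. Let $S$ contain each index independently with probability $\pi$. We write $\mathbb E_S$ for expectation over $S$ alone, and $\operatorname{avg}_k$ for the average over $k=1,\dots,N$.

*Part 1: the procedure.* For $\omega,\nu\in[0,1]^m$ define
$$V(\omega,\nu)=\max_{(x,u)\in Y}\big\{\langle\omega,u\rangle-cQ(x,u)-c\langle\nu,e(x)\rangle\big\}.$$
This function is jointly convex and is nondecreasing in $\omega$. By (5), its values lie in $[-2c,2+2c]$.

Start with $w^1=\mathbf 1$ and $\nu^1=0$. For $k=1,\dots,N$, let $y^k(S)=(x^k(S),u^k(S))$ be the maximizer defining $V(w^k\mathbf 1_S,\nu^k)$. Draw a fresh set $S_k$, and compute an approximation $(x_k,u_k)\in Y$ of $y^k(S_k)$ by Lemma 2. The point $x_k$ is the $k$th probe, and we denote its vector $\lambda^+$ by $\lambda^k$. Set
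$$w^{k+1}=\mathbf 1\Big[\sum_{l\le k}\mathbf 1_{S_l}u_l<N\pi\bar\eta\Big],\qquad\nu^{k+1}=\nu^k+\sqrt\zeta\,(\lambda^k-\nu^k).$$
The vectors $\nu^k$ are never formed in full. One entry costs $O(N)$ queries, so Lemma 2 applies.

Put $w=w^{N+1}$ and $\bar\nu=\operatorname{avg}_k\nu^k$. Define $\beta_i=\operatorname{avg}_k(h_i^{x_k}-h_i)(x_k)$, each entry of which is also cheap. With $\eta'=\eta\Lambda^{-4}$ and the softplus function $p_\delta(t)=\delta\log(1+e^{t/\delta})$ for $\delta=\varepsilon^{40}$, let $\Phi=\Phi_1+c\,\Phi_2$, where
$$\Phi_1(\theta)=V\big(w(1-e^{-\theta}),\bar\nu\big)+c\langle\bar\nu,u^*\rangle,$$
$$\Phi_2(\theta)=\min_{(x,u)\in Y}\Big\{Q(x,u)+|(e(x)-\beta)_+|_1+\big|p_\delta\big(\eta'(1-w)\theta-u\big)\big|_1\Big\}+\langle\lambda^*,\beta\rangle.$$

Substituting $(x^*,u^*)$ in $V$ gives $\Phi_1(\theta)\ge\langle wu^*,1-e^{-\theta}\rangle$. Since $0\le\lambda^*\le1$ and $p_\delta(t)\ge t_+$, inequality (5) gives $\Phi_2(\theta)\ge\eta'\langle(1-w)\lambda^*,\theta\rangle$. This proves (a).

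By Danskin's theorem,
$$\nabla\Phi_1=we^{-\theta}u,\qquad\nabla\Phi_2=\eta'(1-w)\,p_\delta'\big(\eta'(1-w)\theta-u\big),$$
where $u$ belongs to the respective optimizer. By strong convexity, both optimizers are Lipschitz in $\theta$ with moderate constants. Lemma 2 computes them, which proves (c).

*Part 2: the mean of $\Phi_1$.* Let $\beta^k=\mathbb E_S\,e(x^k(S))$. We first show that $e(x^k(S))$ concentrates around $\beta^k$.

Fix $i$ and $t=m^{-1/4}$. Let $V_t(S)$ be the maximum obtained by adding $t\,e_i(x)$ to the objective that defines $y^k(S)$, and let $V_0(S)$ be the original maximum. Strong concavity gives
$$0\le V_t(S)-V_0(S)-t\,e_i(x^k(S))\le12t^2/(c\varepsilon).$$
Changing one element of $S$ changes $V_t$ and $V_0$ by at most $2/m$, so each has variance at most $1/m$. Dividing by $t$ and using $m\ge\zeta^{-2}$ gives
$$\mathbb E_S|e(x^k(S))-\beta^k|_1=o_\zeta,\qquad\text{and hence}\qquad\mathbb E|e(x_k)-\beta^k|_1=o_\zeta. \tag{6}$$

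Now let $\mathcal V_k=\mathbb E_SV(w^k\mathbf 1_S,\nu^k)$. Since $w^{k+1}\le w^k$, strong concavity gives
$$\mathcal V_{k+1}\le\mathcal V_k-c\sqrt\zeta\,\langle\lambda^k-\nu^k,\beta^k\rangle+12c\zeta/\varepsilon.$$
Summing over $k$ and using the bounds on $V$, we obtain
$$c\operatorname{avg}_k\langle\lambda^k-\nu^k,\beta^k\rangle\le o_\zeta. \tag{7}$$
The conditioning that defines $\lambda_i^k$ determines $e_i(x_k)$ up to $\zeta$. So by (6),
$$\mathbb E\operatorname{avg}_k\langle\lambda^k,\beta^k\rangle=\mathbb E\langle\lambda^*,\beta\rangle+o_\zeta.$$
Also, the rule for $w^k$ ensures $\sum_k\langle w^k\mathbf 1_{S_k},u_k\rangle\le N\pi\bar\eta+2$. Substitute these two facts and (7) into
$$\mathcal V_k=\mathbb E_S\big[\langle w^k\mathbf 1_S,u^k(S)\rangle-cQ(y^k(S))\big]-c\langle\nu^k,\beta^k\rangle.$$
The result is
$$\mathbb E\operatorname{avg}_k\mathcal V_k\le\pi\bar\eta-cP+o_\zeta,\qquad\text{where}\quad P=\mathbb E\big[\operatorname{avg}_k\mathbb E_SQ(y^k(S))+\langle\lambda^*,\beta\rangle\big].$$

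The support of $\Xi_H$ is distributed as $S$, and $w\le w^k$ for all $k$. By monotonicity and convexity, the mean over $\Xi_H$ of the $V$-term in $\Phi_1$ is at most $\operatorname{avg}_k\mathcal V_k$. Moreover $\sum_k(\lambda^k-\nu^k)=\nu^{N+1}/\sqrt\zeta\ge0$, so $\mathbb E\langle\bar\nu,u^*\rangle\le\mathcal E$. Hence
$$\mathbb E\,\Phi_1(\Xi_H)\le2\eta H+c\,\mathcal E-cP+o_\zeta. \tag{8}$$

*Part 3: the mean of $\Phi_2$.* Let $\mathsf T$ be the averaging operator that keeps each membership in $S$ with probability $\tau=(\Lambda+1)^{-2}$ and resamples it otherwise. We use the following inequality of Mossel et al. (2013). On any product probability space,
$$\|\mathsf Tf\|_{p'}\ge\|f\|_p\qquad\text{whenever } f>0,\ \ p'<p<1,\ \ \tau\le\frac{1-p}{1-p'}.$$

Take $p'=-\Lambda$ and $p=\Lambda/(\Lambda+1)$. Suppose $0\le f\le2$ and $\mathbb Ef\ge\bar\eta/2$. Then $\|f\|_p\ge2(\bar\eta/4)^{1/p}\ge\bar\eta/(2e)$. By Markov's inequality, and a limit if $f$ has zeros,
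$$\Pr(\mathsf Tf<\bar\eta/15)\le e^{-\Lambda}. \tag{9}$$

Let $y(S)=(x(S),u(S))=\operatorname{avg}_ky^k(S)$. We bound $\Phi_2(\Xi_H)$ by substituting the point $(\check x,\check u)=(\mathsf Ty)(S)\in Y$, where $S$ is the support of $\Xi_H$. The operator $\mathsf T$ preserves means. So by convexity and (6),
$$\mathbb E\big[Q(\check x,\check u)+|(e(\check x)-\beta)_+|_1+\langle\lambda^*,\beta\rangle\big]\le P+o_\zeta.$$

It remains to bound the softplus term. Let $f_i(S)=u_i(S\cup\{i\})$, and call $i$ *good* if $\mathbb E_Sf_i\ge\bar\eta/2$. The vector $\operatorname{avg}_k\mathbf 1_{S_k}u_k$ differs from $(\pi\,\mathbb E_Sf_i)_i$ by an average of $N$ bounded martingale differences and by the errors of Lemma 2. The difference therefore has negligible expected $|\cdot|_1$-norm. If $w_i=0$, the $i$th entry of the first vector is at least $\pi\bar\eta$. Hence the expected fraction of indices that have $w_i=0$ and are not good is negligible, and so is their contribution to $|(\eta'(1-w)\Xi_H-\check u)_+|_1$.

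Now let $i$ be good. If $i\notin S$, then $\Xi_{H,i}=0$. If $i\in S$, then $\check u_i\ge\tau\,\mathsf Tf_i$. Since $\mathbb E\,e^{\Xi_{H,i}/2}=e^H$, we have $\Pr(\Xi_{H,i}>2H+2\Lambda)\le e^{-\Lambda}$. Also $\eta'(2H+2\Lambda)\le\tau\bar\eta/15$. Together with (9), this shows that $\eta'\Xi_{H,i}\le\check u_i$ except with probability $2e^{-\Lambda}$. By Cauchy–Schwarz, $\mathbb E(\eta'\Xi_{H,i}-\check u_i)_+\le\varepsilon^{60}$.

Since $p_\delta(t)\le t_++\delta$, we conclude that $\mathbb E\,\Phi_2(\Xi_H)\le P+2\varepsilon^{40}+o_\zeta$. Multiply by $c$ and add (8). The unknown quantity $P$ cancels, and (b) follows. $\square$

## 3. Algorithms and Applications

### 3.1. Algorithm and complexity

For a test function $\Phi$, define
$$G_t(\theta)=\mathbb E_\Xi\,\Phi(\theta+\Xi_t),\qquad g_t(\theta)=t^{-1}\,\mathbb E_\Xi\big[\mathsf P\,\nabla\Phi(\theta+\Xi_t)\big],$$
where $\mathsf P$ is the vector of Poisson counts in $\Xi_t$. Let $t\in[H/2,H]$. By Proposition 2(c), averaging $N$ samples cheaply gives an estimate $\hat g\ge0$ of the whole vector $g_t(\theta)$, with $\mathbb E|\hat g-g_t(\theta)|_1=o_\zeta$.

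**Lemma 3.** *If $t\in[H/2,H]$ and $0\le r\le\bar r\le1$, then*
$$\big|\mathbb E_\Xi G_t(\theta+\Xi_r)-G_t(\theta)-\langle r,g_t(\theta)\rangle\big|\le B\bar r^{3/2}$$
*for a moderate $B$.*

*Proof.* A standard exponential variable $\chi$ satisfies $\mathbb E[f(\chi)-f(0)]=\mathbb Ef'(\chi)$. The Poisson counts satisfy $\mathbb E[\mathsf P_if(\Xi_{t,i})]=t\,\mathbb Ef(\Xi_{t,i}+\chi)$. Therefore adding $\chi$ to $\theta_i$ increases $G_t$ by $g_{t,i}(\theta)/m$ in expectation. It follows that
$$\tfrac{d}{ds}\,\mathbb E\,G_t(\theta+\Xi_{sr})=\mathbb E\langle r,g_t(\theta+\Xi_{sr})\rangle.$$
By Cauchy–Schwarz, $g_t$ has a moderate Lipschitz constant from $|\cdot|_2$ to $|\cdot|_1$. For $s\le1$ we have $\mathbb E|\Xi_{sr}|_2^2\le3\bar r$. Integrate over $s\in[0,1]$. $\square$

Let $D=\Lambda^{18}$ and $\mathbb G=\{1,\frac12,\frac14,\dots\}\cap[\varepsilon^5,1]$, and let $\rho_0$ be the least element of $\mathbb G$. Note that $|\mathbb G|\le\Lambda$. A *class* is a pair $(v,s)\in\mathbb G^2$, and index $i$ belongs to it if $d_i\in(v,2v]$ and $\lambda_i^+\in(s,2s]$. A *scale* is a triple $(v,s,\rho)\in\mathbb G^3$.

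**Algorithm 1.** Run one phase for each $\alpha\in\mathbb G$ with $\alpha\ge\varepsilon^4$, in decreasing order. Then output the posterior mean of $x^*$.

The *setup* of phase $\alpha$ applies Proposition 2, relative to the state in which the phase begins, once for each scale with $\rho>\rho_0$. The parameters are
$$H=\frac{2D\alpha}{\rho^2vs},\qquad\eta=\frac{\rho v}{\sqrt D},\qquad c=\frac{\Lambda^4v}{\eta s}, \tag{10}$$
which lie in the permitted range. Every scale starts with $\theta=0$. The phase then performs rounds $k=1,\dots,N$.

1. *Rates.* For each scale with $\rho>\rho_0$, compute an estimate $\hat g$ of $g_{t_k}(\theta)$, where $t_k=H(1-\frac k{2N})$. For each class and each $i$, let $\rho_i$ be the largest $\rho>\rho_0$ whose estimate satisfies $\hat g_i\le|\hat g|_1/\rho$. If there is none, let $\rho_i=\rho_0$. Call the resulting state $\mathcal F_k$ and its posterior mean $\bar x_k$.
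2. *Stopping test.* Compute $\bar d_k$ and $\bar\Delta_k$ for the random probe of Step 3. If $\bar d_k\le\alpha$ and $\bar\Delta_k\le\varepsilon^{18}$, end the phase. Otherwise put $\sigma_k=\min(1,\alpha/\bar d_k)$.
3. *Probe.* Starting from $\mathcal F_k$, run the setup of phase $\alpha/2$ up to a uniformly random one of its probes, $x'$. Call the record $\mathcal G_k$.
4. *Sampling.* For each class, give each index $i$ an independent Poisson number of tickets with mean $\sigma_kD/(N\rho_i)$. Query every index that holds a ticket, and one uniformly random index, at $x'$ and at $\bar x_k$. Store the cuts at $\bar x_k$. If $i$ holds a ticket for the class $(v,s)$ to which it belongs, record a *hit* at scale $(v,s,\rho_i)$. For each such ticket, add a fresh standard exponential variable to that scale's $\theta_i$.

If a phase completes $N$ rounds, the algorithm fails.

In the next two lemmas we fix a phase and a scale. Here $u^*$ refers to the state in which the phase begins, $\theta$ is the final vector, and $K_i$ is the number of hits of index $i$.

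**Lemma 4.** *If $\rho>\rho_0$, then $\mathbb E\,\Phi(\theta)\le\mathbb E\,\Phi(\Xi_H)+o_\zeta$.*

*Proof.* Let $\theta^k$ be the vector after round $k$. Given the instance and $\mathcal G_k$, the increment $\theta^k-\theta^{k-1}$ is distributed as $\Xi_r$, where
$$r_i=\frac{\sigma_kD}{N\rho}\,\mathbf 1[\rho_i=\rho\text{ and $i$ belongs to }(v,s)].$$
Apply Lemma 3 once with this $r$, and once with the constant $H/(2N)=t_{k-1}-t_k$. Then replace $g_{t_k}(\theta^{k-1})$ by $\hat g$. This shows that in a completed round the expected change of $G_{t_k}(\theta^k)$ is at most
$$\mathbb E\Big[\langle r,\hat g\rangle-\frac H{2N}|\hat g|_1\Big]+\frac{o_\zeta}N.$$

Given $\mathcal F_k$, the expected fraction of indices in the class is at most $\bar d_k/(vs)$. Wherever $r_i>0$, we have $\hat g_i\le|\hat g|_1/\rho$. Therefore
$$\mathbb E[\langle r,\hat g\rangle\mid\mathcal F_k]\le\frac{\sigma_kD}{N\rho}\cdot\frac{|\hat g|_1}\rho\cdot\frac{\bar d_k}{vs}\le\frac H{2N}|\hat g|_1.$$
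Sum over the completed rounds. The potential starts at $G_H(0)$, and $\Phi\le G_t$ because $\Phi$ is nondecreasing. $\square$

**Lemma 5.** *Conditionally on the record after the setup, every index $i$ satisfies*
$$v\,\mathbb EK_i\le12\,\mathbb E[u_i^*(1-e^{-\theta_i})],\qquad s\,\mathbb EK_i\le\mathbb E[\lambda_i^*\theta_i].$$

*Proof.* Refine the filtration within each round. After $\mathcal G_k$, reveal first the tickets, then the two answers of $i$ if it holds a ticket, and then everything else. The tickets are independent of the instance given $\mathcal G_k$. Hence the conditional expectation at a hit of $i$ is $\mathbb E_i^+$. The second inequality follows, because $\lambda_i^+>s$ at a hit and each added variable has mean $1$.

For the first inequality, note that at a hit $d_i>v$ and $\Delta_i\le\varepsilon^6\le v/4$. Write $K_i=K'+K''$, where $K'$ counts the hits at which the first term in the definition of $d_i$ exceeds $v$.

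Let $h^{(1)},\dots,h^{(K')}$ be the cuts stored at these hits, and let $h^{(0)}$ be the cut $h_i$ from the start of the phase. Then
$$\sum_{l\le K'}(h^{(l)}-h^{(l-1)})(x^*)\le u_i^*\,\mathbf 1[K'>0].$$
At the $l$th such hit, $h^{(l-1)}$ is already stored, so $h^{(l)}-h^{(l-1)}>v$ at $\bar x_k$. This affine function has slope at most $2$, so its conditional mean at $x^*$ is at least $v-2\Delta_i\ge v/2$. Thus
$$v\,\mathbb EK'\le2\,\mathbb E[u_i^*\mathbf 1[K'>0]].$$

For the remaining hits, consider
$$W=\mathbb E[z_i^*\mid\cdot\,]-\hat b_i\big(\mathbb E[x^*\mid\cdot\,]\big),$$
with $\hat b_i$ updated at the end of each round. The function $\hat b_i$ is convex, is at most $b_i$, and only increases over time. So $W$ is a nonnegative supermartingale.

At each remaining hit, $v<U_i^+\le2v$ and $U_i^+>8U_i$. Just before the answers of $i$ are revealed, $W\le U_i<v/4$. Just after, $W\ge U_i^+-2\Delta_i\ge v/2$. By Doob's upcrossing inequality, the expected number of such hits after the first, given the first, is at most $1$. At the first one, $\mathbb E_i^+u_i^*\ge W\ge v/2$, because $h^{(0)}\le\hat b_i$. Thus
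$$v\,\mathbb EK''\le2v\Pr(K''>0)\le4\,\mathbb E[u_i^*\mathbf 1[K''>0]].$$

Adding the two bounds gives $v\,\mathbb EK_i\le6\,\mathbb E[u_i^*\mathbf 1[K_i>0]]$. Finally, $\theta_i$ is at least the first exponential variable $\chi$ added to it. This variable is independent of the instance, and $\mathbb E(1-e^{-\chi})=\frac12$. $\square$

*Proof of Proposition 1.* Consider phase $\alpha$, and condition on the state in which it begins. The average exposure over all probes of its setup is at most $20\alpha$. For the first phase this holds because $u^*\le2$. For later phases it is Lemma 1, applied at the stopping test of phase $2\alpha$.

Fix a scale with $\rho>\rho_0$. Lemmas 4 and 5, Proposition 2(a,b) and the choice of $c$ give
$$\tfrac v{12}\,\mathbb E\langle w,K\rangle+v\,\mathbb E\langle1-w,K\rangle\le\mathbb E\,\Phi(\theta)\le2\eta H+c\,\mathcal E+2\varepsilon^5.$$
Multiplying by $\rho s/D$ and using (10), we obtain
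$$\frac{\rho sv}{12D}\,\mathbb E|K|_1\le\frac{4\alpha+\Lambda^4\mathcal E}{\sqrt D}+\frac{2\varepsilon^5}D. \tag{11}$$
For $\rho=\rho_0$, Lemma 5 alone gives $v\,\mathbb E|K|_1\le24$. So in that case the left side of (11) is at most $4\varepsilon^5/D$.

Let $T$ be the number of completed rounds. An index that belongs to a class is hit with probability at least $\sigma_kD/(2N\rho_i)$, and it has $\lambda_i^+d_i\le4vs$. An index in no class has $\lambda_i^+d_i\le4\varepsilon^5$. There are at most $\Lambda^3$ scales, and their values of $\mathcal E$ sum to at most $20\alpha\Lambda^3$. Since $\sigma_k\bar d_k=\min(\bar d_k,\alpha)$, summing (11) over the scales yields
$$\frac1N\,\mathbb E\sum_{k\le T}\min(\bar d_k,\alpha)\le4\varepsilon^5+\sum_{\text{scales}}\frac{8\rho sv}D\,\mathbb E|K|_1=O\Big(\varepsilon^5+\frac{\Lambda^7\alpha}{\sqrt D}\Big)=O\Big(\frac\alpha{\Lambda^2}\Big).$$

Because Step 4 queries a uniformly random index, the posterior mean of $x^*$ moves in round $k$ by at least $\bar\Delta_k$ in conditional mean square. Its increments are orthogonal, so $\mathbb E\sum_{k\le T}\bar\Delta_k\le1$.

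Every completed round has $\bar d_k>\alpha$ or $\bar\Delta_k>\varepsilon^{18}$. Hence
$$\Pr(T=N)\le\frac{\mathbb ET}N\le O(\Lambda^{-2})+\frac{\varepsilon^{-18}}N=O(\Lambda^{-2}).$$
There are at most $\Lambda$ phases, so the algorithm fails with probability $O(1/\Lambda)$. The last phase has $\alpha<2\varepsilon^4$. By Lemma 1 and Markov's inequality, its output is within $\varepsilon$ of $x^*$ except with probability $O(\varepsilon)$.

It remains to count queries. If $\rho_i=\rho<1$, then the condition in Step 1 failed for $2\rho$. By Markov's inequality, this happens for at most a fraction $2\rho$ of the indices. Therefore $\sum_i1/\rho_i\le2m\Lambda$ for each class. Over all rounds, classes and phases, the expected number of tickets is at most $2Dm\Lambda^4=2m\Lambda^{22}$. All other work is cheap. We abort if the number of tickets exceeds ten times this bound, which leaves a success probability of at least $2/3$. $\square$

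### 3.2. Constrained problems and risk measures

We now return to problem (1) and its own $x^*$ and $\lambda^*$. For $\kappa\ge2$, write
$$\mathcal T(\kappa)=(\ell+m)(q\log\kappa)^{22}+\kappa^{Cq},$$
where $C$ is a sufficiently large universal constant.

**Corollary 1.** *Under Assumption 1, a point $\tilde x$ with*
$$F(\tilde x)-F^*\le\epsilon,\qquad\|a(\tilde x)_+\|_q\le2\epsilon/\xi$$
*can be found with probability at least $2/3$ using*

1. *$O(\mathcal T(\kappa))$ queries, where $\kappa=2+LR^2/\epsilon$;*
2. *$O(\mathcal T(\kappa)\,J\log(2J))$ queries if $\mu>0$, where $\kappa=2+L/\mu$ and $J=\lceil\log(2+\mu R^2/\epsilon)\rceil$.*

*Proof.* By (2), it suffices to achieve $F_\xi(\tilde x)-F^*\le\epsilon$. Repeat the functions, equally often within each group, so that the objective group and the constraint group each have between $\ell+m$ and $2(\ell+m)$ members. With the normalized norm on the constraint group, the penalty is $m^{1/q}\xi\,|a(x)_+|_q$.

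Make one pass at $x_0$. On the ball of radius $R$ about $x_0$, write each function as its tangent at $x_0$ plus $2L_fR^2b$ or $2L_aR^2b$, according to its group. After rescaling the ball to diameter $1$, each $b$ is convex, $1$-Lipschitz and $[0,1]$-valued. Each group contains at least a third of the indices. Hence $F_\xi/(6LR^2)$ has the form (3) and satisfies Assumption 2.

Theorem 1 with $\varepsilon=1/(48\kappa)$ gives $F_\xi(\tilde x)-F^*\le LR^2/(8\kappa)$, which proves the first claim. In the second case this gap is at most $\mu R^2/8$, so (2) gives $\|\tilde x-x^*\|\le R/2$. Restart $J$ times, halving the radius each time. Repeat each stage $O(\log 2J)$ times and keep the point with the least value of $F_\xi$. $\square$

**Remark 2.** The same argument applies to $\min_x\psi(x)+\mathcal R(a_1(x),\dots,a_m(x))$, where $\psi$ is $\mu$-strongly convex and $\mathcal R$ is convex, nondecreasing and $\Gamma$-Lipschitz for $|\cdot|_q$. The condition number is then $2+\Gamma L_a/\mu$. This covers the conditional value at risk with $q=1$, and robust optimization over a $\chi^2$-ball with $q=2$.

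The following example shows that the dependence on $m$ is optimal.

**Example 1.** Let $F(x)=\frac12\|x\|^2$ on $\mathbb R^m$, and let $a_i(x)=1-\sqrt m\,s_ix_i$ with independent uniform signs $s_i$. Then $x^*=s/\sqrt m$ and $\lambda_i^*=1/m$. We may take $x_0=0$, $R=L_a=1$, $L_f=0$ and $\xi=2m^{-1/q}$, so that $L/\mu=2$.

After at most $m/2$ queries, at least half of the signs are unseen. With probability at least $1/2$, the output has the wrong sign in at least $m/4$ coordinates. In that case $F_\xi(\tilde x)-F^*\ge1/8$ by (2), so the guarantee of Corollary 1 fails for $\epsilon<1/24$.

## 4. Conclusion

For every finite $q$, problem (1) can be solved at a linear rate with a number of passes that is polylogarithmic in the condition number, provided the number of functions exceeds a fixed power of that condition number. In this regime the query complexity is optimal up to logarithmic factors.

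Two questions remain open. The exponent $C$ is large, and we do not know whether the finite-sum bound $\tilde O(\ell+m+\sqrt{(\ell+m)\kappa})$ holds for all $\kappa$ when $q=1$. We also do not know whether the posterior in Algorithm 1 can be replaced by an efficient update.
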